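\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MMSE}{\mathrm{MMSE}}

\begin{document}

\title{Bayes-optimal estimation of non-symmetric rank-one matrices from several views with dependent structured noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical signal vectors are observed through several non-symmetric rank-one matrices. The noise matrices are non-Gaussian and may depend on each other nonlinearly, so that they have no common singular basis. We prove exact formulas for the mutual information and for the part of the signal that the data reveal. Both come from one operator, a noncommutative version of the D-transform, and the revealed part is non-zero exactly when this operator has eigenvalue one. For noise with a polynomial potential we obtain an explicit polynomial in the data whose outlier eigenvectors capture that part, away from critical points. For independent views, the recovery threshold and the minimum mean-square error reduce to finite-dimensional equations, and one eigenvector is Bayes-optimal. With many weak views, assuming Gaussian noise costs a factor in signal-to-noise ratio of at least the variance of the noise times its free Fisher information.
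\end{abstract}

\section{Introduction and set-up}

The theory of a rank-one signal in rotationally invariant noise has been developed for one data matrix. Its outliers are located by the D-transform \cite{bgn}, which extends the BBP transition \cite{bbp}. The cost of wrongly assuming Gaussian noise was studied in \cite{price} and, for non-symmetric matrices, by Fu et al.\ \cite{fu}. Bayes-optimal limits were predicted with the replica method \cite{bcms,bcmx,chen26}, and message passing algorithms with matching fixed points are known \cite{dlm,clm}. These works all diagonalize the noise. For several views or blocks, limits and optimal spectral methods are available under Gaussian noise \cite{br,mkk,ysl,dhl}. The outliers of a \emph{given} polynomial in independent invariant matrices are described in \cite{bbc}.

Fu et al.\ end by asking what becomes of their findings in multiview and inhomogeneous models, and how mismatched estimators compare with the Bayes-optimal one. With several structured noise matrices, the optimal estimator may use any noncommutative function of the views, and no single spectral law describes the noise. We treat this problem for the spherical priors of \cite{fu}. Our contributions are \emph{(i)} the mutual information and the limits of estimation for dependent noise matrices, at every signal-to-noise ratio (SNR) and without convexity assumptions, \emph{(ii)} the corresponding BBP transition and optimal spectral method, and \emph{(iii)} an explicit solution for independent views, which shows that mismatch can destroy the direction of the estimate as well as its norm.

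The model is as follows. The factors $\bx_1,\dots,\bx_r$ are independent, and $\bx_s$ is uniform on $\mathbb{S}^{n_s-1}(\sqrt{n_s})$. Put $N=\sum_s n_s$ and assume $n_s/N\to\alpha_s>0$. Each view $k\le K$ has two distinct \emph{ends} $s_k,t_k\le r$ and a strength $\theta_k>0$, and we observe
\begin{equation}\label{data}
\bY_k=\frac{\theta_k}{N}\,\bx_{s_k}\bx_{t_k}^\T+\bZ_k\in\mathbb{R}^{n_{s_k}\times n_{t_k}} .
\end{equation}
The noise $\bZ=(\bZ_k)_k$ is independent of $\bx=(\bx_s)_s\in\mathbb{R}^N$. This covers repeated measurements of one matrix, data sets that share a factor, and blockwise inhomogeneous noise. The model of \cite{fu} is $K=1$, with SNR $\lambda_*=\theta_1^2\alpha_1\alpha_2$. As there, the mean-square error (MSE) of an estimator $M(\bY)$ of $\bx_s\bx_t^\T$ is $\EE\|\bx_s\bx_t^\T-M(\bY)\|_{\rm F}^2/(2n_sn_t)$. Its minimum is $\MMSE_{st}$.

We regard each matrix as a block of an $N\times N$ matrix, and each $\bx_s$ as a vector of $\mathbb{R}^N$. A \emph{polynomial} $q(\bZ)$ is a real noncommutative polynomial in the $\bZ_k$, the $\bZ_k^\T$ and the coordinate projections $\bm I_s$ onto $\mathbb{R}^{n_s}$. Two assumptions hold throughout.
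\begin{itemize}
\item[(A1)] \emph{Limit law.} For every polynomial $q$, $N^{-1}\Tr q(\bZ)$ converges in probability to a constant $\tau(q)$. Each moment of $\|\bZ_k\|$ is bounded in $N$, and $\mathbb{P}(\|\bZ_k\|\le C)\to1$ for some $C$.
\item[(A2)] \emph{Score.} $\bZ$ has a positive $C^1$ density $\pi_N$. With $\bXi_k:=-N^{-1}\nabla_{\bZ_k}\ln\pi_N(\bZ)$, for every $k$ and $\epsilon>0$ some polynomial $q$ satisfies $\limsup N^{-1}\EE\|\bXi_k-q(\bZ)\|_{\rm F}^2\le\epsilon$.
\end{itemize}
The main example is the multi-matrix ensemble
\begin{equation}\label{ensemble}
\pi_N(\bZ)\propto\exp(-N\Tr V(\bZ)),
\end{equation}
where $V$ is any polynomial for which (A1) holds. Here $\bXi_k$ is itself a polynomial. For instance, one may take $\bZ_k=\bm G_k+Q_k(\bZ_1,\dots,\bZ_{k-1})$, with arbitrary polynomials $Q_k$ of the right block shape and independent $\bm G_k$ having i.i.d.\ $\mathcal N(0,1/N)$ entries. Arbitrary singular values are also allowed once the noise has a white component, as in the generalized observation model of \cite{fu}.

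\begin{proposition}\label{prop:smooth}
Let the $\bZ_k^0$ be independent, bi-orthogonally invariant and uniformly bounded in norm, with convergent singular laws. For every $\epsilon>0$, the noise $\bZ_k=\bZ_k^0+\sqrt\epsilon\,\bm G_k$, with $\bm G$ independent of $\bZ^0$, satisfies (A1) and (A2).
\end{proposition}
The proof is in Appendix~\ref{app:pert}.

\section{Bayes estimator}

\noindent\textbf{Definitions.} Write $z_k,z_k^*,p_s$ for the formal letters corresponding to $\bZ_k,\bZ_k^\T,\bm I_s$. Let $H$ be the Hilbert space obtained from the polynomials with $\langle f,q\rangle=\tau(f^*q)$. The letters act boundedly on $H$ by left multiplication and, after complexification, generate a von Neumann algebra $\mathcal M$ with trace $\tau$. The polynomials in (A2) converge in $H$ to an element $\xi_k$. Set
\[
\bXi=\sum_k\theta_k(\bXi_k+\bXi_k^\T),\qquad \xi=\sum_k\theta_k(\xi_k+\xi_k^*).
\]
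The \emph{D-operator} is the linear map on polynomials given by $D1=0$, $D(p_sq)=p_sDq$ and
\begin{equation}\label{Dop}
D(z_kq)=z_kDq+\theta_k\tau(p_{t_k}q)\,p_{s_k},\qquad
D(z_k^*q)=z_k^*Dq+\theta_k\tau(p_{s_k}q)\,p_{t_k}.
\end{equation}
These objects come from Voiculescu's theory of free Fisher information \cite{voic}: $\xi$ is a conjugate variable, and $D$ is a partial trace of the free difference quotient. An identity closely related to the next lemma is used by Dabrowski \cite{dab}.

\begin{lemma}\label{lem:w}
The operator $1-D$ is well defined and closable on $H$. Let $S$ be its closure. Then $SS^*$ is right multiplication by a positive operator $w$ affiliated with $\mathcal M$, and $\tau(w)=1+\|\xi\|^2$. If $\xi$ is in the domain of $S$, as it is for \eqref{ensemble}, then
\begin{equation}\label{wpoly}
w=1-\xi+D\xi .
\end{equation}
The numbers
\begin{equation}\label{ms}
m_s:=1-\tau(p_sw^{-1})/\alpha_s
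\end{equation}
lie in $[0,1)$. They all vanish if and only if $\ker S=0$, that is, $1$ is not an eigenvalue of the closure of $D$.
\end{lemma}

For one view, \eqref{wpoly} corresponds to the preprocessing functions found by the replica method in \cite{bcmx,chen26}.

\subsection{Mutual information}

Let $\bm a_h=\sqrt h\,\bx+\bm g$ be side information, with $\bm g$ an independent standard Gaussian vector. Any $h>0$ breaks the sign symmetry of \eqref{data}.

\begin{theorem}[Mutual information and vector error]\label{thm:mi}
Under (A1) and (A2),
\begin{equation}\label{mi}
\lim_{N\to\infty}\frac1N I(\bx;\bY)=\frac12\,\tau(\ln w),
\end{equation}
and for every $h>0$ and every $s$,
\begin{equation}\label{vec}
\lim_{N\to\infty}\frac1N\EE\big\|\bx_s-\EE[\bx_s\mid\bY,\bm a_h]\big\|^2=\tau\big(p_s(w+h)^{-1}\big).
\end{equation}
Estimators $q(\bY)\bm a_h$, with $q$ a polynomial, come arbitrarily close to \eqref{vec}.
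\end{theorem}

\begin{proof}[Proof idea]
Polynomial estimators give an upper bound on the error. A van Trees inequality \cite{gl}, weighted by a polynomial in the data, gives a lower bound. The two optimizations involve $S$ and $S^*$ respectively, and they are dual, so the bounds meet. Integration in $h$ gives \eqref{mi}. Appendix~\ref{app:mi} proves the lemma and the theorem.
\end{proof}

\subsection{From side information to the mean-square error}

Without side information, $m_s$ is the largest fraction of the energy of $\bx_s$ that the data can confine to a subspace of small dimension.

\begin{theorem}[Limits of estimation]\label{thm:mse}
Under (A1) and (A2) the following hold.
\begin{enumerate}
\item[(i)] Every orthogonal projection $\bPi(\bY)$ of $\mathbb{R}^{n_s}$ with rank $o(N)$ satisfies $\|\bPi\bx_s\|^2/n_s\le m_s+o_{\mathbb P}(1)$. Some such projection attains equality.
\item[(ii)] $\liminf\MMSE_{st}\ge\frac12(1-m_sm_t)$.
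\item[(iii)] Suppose that one view with ends $s,t$ has i.i.d.\ $\mathcal N(0,1/N)$ noise, independent of the other noise matrices. Then $\MMSE_{st}\to\frac12(1-m_sm_t)$ for all but countably many strengths of that view.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mse}. The white view in (iii) may be arbitrarily weak. The next two sections attain the bound (ii) without it.

\section{Spectral estimators}

As in \cite{fu}, we now require that the noise creates no outliers.
\begin{itemize}
\item[(A3)] For every polynomial $q$, the operator norm $\|q(\bZ)\|$ converges in probability to that of $q(z)$.
\end{itemize}
This is strong convergence \cite{cm}. It holds, for example, for polynomials in independent real Gaussian blocks \cite{fsw}.

A \emph{preprocessing} is a self-adjoint limit $W$ of polynomials, converging in operator norm uniformly on bounded tuples of blocks, such that
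\begin{equation}\label{prep}
N^{-1}\|W(\bY)\bx-(\bx-\bXi\bx)\|^2\to0\quad\text{in probability}.
\end{equation}
Thus $W(\bY)$ is computed from the data, but reproduces the action of the unobserved score on the signal.

\begin{theorem}[Noncommutative BBP transition]\label{thm:spec}
For the ensemble \eqref{ensemble}, the self-adjoint part of the polynomial $1-\xi+D\xi$ is a preprocessing. In general, assume (A1)--(A3), let $W$ be a preprocessing, and suppose that $w$ has a bounded inverse.
\begin{enumerate}
\item[(i)] There are $\delta>0$ and an integer $d\ge0$ such that, with probability tending to one, $W(\bY)$ has exactly $d$ eigenvalues in $[-\delta,\delta]$. They tend to zero. Moreover, $d\ge1$ if and only if $1$ is an eigenvalue of $D$.
\item[(ii)] The projection $\bPi$ onto their eigenvectors satisfies $\langle\bx_s,\bPi\bx\rangle/n_s\to m_s$ and $\|\bm I_s\bPi\bx\|^2/n_s\to m_s$ in probability.
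\item[(iii)] If $d=1$, let $\hat\bx$ be the eigenvector, scaled to have squared norm $\sum_sn_sm_s$. Then $\hat\bx_s\hat\bx_t^\T$ is asymptotically Bayes-optimal, and $\MMSE_{st}\to\frac12(1-m_sm_t)$.
\end{enumerate}
\end{theorem}

Say that weak recovery is possible if some unit vector $\bm e(\bY)$ has $\liminf\EE\langle\bm e,\bx\rangle^2/N>0$. A random unit vector in the range of $\bPi$ achieves $\sum_s\alpha_sm_s/d$. Together with Theorem~\ref{thm:mse}(i), this shows that under these hypotheses \emph{weak recovery is possible if and only if $D$ has eigenvalue one, and a spectral method then achieves it}. The invertibility of $w$ excludes critical points. For one Gaussian view it excludes only the BBP point. Theorem~\ref{thm:spec} is proved in Appendix~\ref{app:mse}.

\section{Independent views and the cost of mismatch}

Assume now that the $\bZ_k$ are independent and bi-orthogonally invariant, with limiting singular laws $\mu_k$. Fix a view $k$ with ends $s,t$, and put $G_i(\zeta)=\tau(p_i(\zeta-z_k-z_k^*)^{-1})$ for $i\in\{s,t\}$ and $\operatorname{Im}\zeta>0$. Then $G_sG_t/(\alpha_s\alpha_t)$ is the D-transform of $\mu_k$.

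Call the view \emph{regular} if $G_s,G_t$ extend continuously to the real line, apart from a possible pole at $0\notin\operatorname{supp}\mu_k$, and $\theta_k^2G_sG_t\ne1$ on $\operatorname{supp}\mu_k$. Where the density is positive, $G_sG_t$ is never a positive real number. So the last condition excludes only finitely many $\theta_k$ if the density has finitely many zeros in its support. The \emph{outliers} of the view are the real solutions of $\theta_k^2G_sG_t=1$. Define
\begin{equation}\label{Wk}
W_k(\sigma)=\begin{pmatrix}1+\theta_k^2|G_t(\sigma)|^2&-B(\sigma)\\-B(\sigma)&1+\theta_k^2|G_s(\sigma)|^2\end{pmatrix},\qquad B=\theta_k\operatorname{Re}(G_s+G_t).
\end{equation}
If there is a pole, modify $W_k$ on a neighborhood of $0$ containing no outlier and no point of the support. Keep it continuous and positive definite, with even diagonal and odd off-diagonal entries, and set $W_k(0)=(1-\theta_k^2(G_sG_t)(0))I_2$.

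The matrix $W_k(\bY)$ acts as $W_k(\sigma)$ on each pair of left and right singular vectors of $\bY_k$ with singular value $\sigma$. It acts by the diagonal entries of $W_k(0)$ on the null spaces, and as the identity on the other factors. Write $w_k=W_k(z)$.

Identify $\cB=\operatorname{span}(p_1,\dots,p_r)$ with $\mathbb{R}^r$, and let $\sE f=\sum_ip_i\tau(p_if)/\alpha_i$. For $\omega\in\mathbb{R}_+^r$ set
\begin{equation}\label{rho}
\rho_k(\omega)=\big(\sE[(w_k+\omega)^{-1}]\big)^{-1}-1-\omega .
\end{equation}
This is the SNR that view $k$ supplies to its ends when it receives side information of SNR $\omega$. Computing it requires only one-dimensional integrals against $\mu_k$. Consider the equations
\begin{equation}\label{fp}
\omega_k=h+\sum_{l\ne k}\rho_l(\omega_l),\qquad k\le K.
\end{equation}
Let $\varrho$ be the spectral radius of the block matrix $(\mathbf 1_{l\ne k}\,\rho_l'(0))_{k,l}$.

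\begin{theorem}[Threshold and MMSE for independent views]\label{thm:ind}
Assume (A1)--(A3), with $K\ge2$ independent, bi-orthogonally invariant, regular views that form a connected graph on the factors. Let $(\omega_k)$ be the largest nonnegative solution of \eqref{fp} at $h=0$. Then, for all $s,t$,
\[
\frac{m_s}{1-m_s}=\sum_k\rho_{k,s}(\omega_k),\qquad \lim_{N\to\infty}\MMSE_{st}=\frac12(1-m_sm_t).
\]
Weak recovery is possible if and only if some view has an outlier or $\varrho>1$. In that case all $m_s$ are positive, and Theorem~\ref{thm:spec} applies with $d=1$ to $W=1+\sum_k(W_k-1)$.
\end{theorem}

We now compare with the mismatched statistician. Take $r=2$ and $K$ identically distributed views of $\bx_1\bx_2^\T$, each of strength $\theta/\sqrt K$. Assume (A1)--(A3) and the continuity condition on $G_1,G_2$, so that the views are regular for large $K$. The variance and free Fisher information per entry are
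\[
\Delta=\tau(z_1^*z_1)/(\alpha_1\alpha_2),\qquad \Phi=\|\xi_1\|^2/(\alpha_1\alpha_2).
\]
A statistician who assumes Gaussian noise and any common SNR uses only $\bar\bY=K^{-1/2}\sum_k\bY_k$. The resulting estimator $M_{\rm mis}$ is the mismatched Bayes estimator of \cite{fu} applied to $\bar\bY$.

\begin{corollary}[Cost of mismatch]\label{cor}
Let $\mathcal O(\gamma)=\dfrac{(\gamma^2\alpha_1\alpha_2-1)_+^2}{\gamma^2\alpha_1\alpha_2(1+\gamma\alpha_1)(1+\gamma\alpha_2)}$. Then
\[
\lim_{K\to\infty}\lim_{N\to\infty}\MMSE_{12}=\frac{1-\mathcal O(\theta^2\Phi)}2,\qquad
\liminf_{K\to\infty}\liminf_{N\to\infty}\mathrm{MSE}(M_{\rm mis})\ge\frac{1-\mathcal O(\theta^2/\Delta)}2 .
\]
The second bound holds for every estimator that keeps the singular vectors of $\bar\bY$. Moreover $\Phi\Delta\ge1$, with equality only for the singular law of Gaussian noise.
\end{corollary}

In the single-view experiments of \cite{fu}, the loss at large SNR came from the norm of the estimate. Here, in the window $1/\Phi<\theta^2\sqrt{\alpha_1\alpha_2}<\Delta$, no rescaling of $M_{\rm mis}$ beats the zero estimator in the limit, while the eigenvector of $W(\bY)$ does. The free Fisher information plays the role that classical Fisher information plays for i.i.d.\ noise \cite{pwbm}. Both results are proved in Appendix~\ref{app:ind}.

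\section{Perspectives}

For dependent views we have not shown that the critical strengths, where $w$ has no bounded inverse, form a null set. Nor have we determined the matrix MMSE when $d>1$. Theorems~\ref{thm:mi} and~\ref{thm:mse} still hold in those cases. Other natural questions are the extension to product priors and the estimation of $W$ when the strengths are unknown.

\appendices

\section{Low-rank perturbations of several matrices}\label{app:pert}

We use an operator model for the data, in the spirit of \cite{cdg}. Let $P$ be the rank-one projection $Pf=\tau(f)1$ on $H$, let $\bm P=\bx\bx^\T/N$, and set
\[
y_k=z_k+\theta_k\,p_{s_k}Pp_{t_k}.
\]

\begin{lemma}\label{lem:model}
For every polynomial $F$ in the noise and $\bm P$, and every polynomial $q$,
\[
N^{-1}\langle\bx,F(\bZ,\bm P)\bx\rangle\to\langle1,F(z,P)1\rangle,\qquad N^{-1}\Tr q(\bY)\to\tau(q),
\]
in probability and in all moments. If (A3) holds, $q=q^*$, and $f$ is smooth with compact support disjoint from the spectrum of $q(z)$, then $\Tr f(q(\bY))\to\Tr f(q(y))$ in probability.
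\end{lemma}

\begin{proof}
Given $\bZ$, the form $\langle\bx,q(\bZ)\bx\rangle$ has mean $\Tr q(\bZ)$ and variance $O(N\|q(\bZ)\|^2)$. A monomial containing $\bm P$ factorizes into such forms, which gives the first limit. Every term of $q(\bY)-q(\bZ)$ contains $\bm P$. This gives the second limit. By cyclicity of the trace it also gives
\[
\Tr[f(q(\bY))-f(q(\bZ))]\to\Tr[f(q(y))-f(q(z))]
\]
for polynomial $f$. Krein's bound $|\Tr[f(A)-f(A')]|\le\|f'\|_\infty\|A-A'\|_1$, with the supremum over an interval containing both spectra, extends this to smooth $f$. For $f$ as stated, $f(q(z))=0$, and $f(q(\bZ))=0$ with probability tending to one by (A3).
\end{proof}

We also use the fact that independent bi-invariant matrices with convergent moments are asymptotically free over $\cB$ (see \cite{bg}, and \cite{cs} for orthogonal groups). That is, their joint law converges, and $\sE(a_1\cdots a_j)=0$ whenever each $a_i$ belongs to the algebra of one view and $\cB$, $\sE a_i=0$, and consecutive views differ.

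\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Asymptotic freeness gives (A1). By independence it suffices to check (A2) for one view, whose index we omit. Its score is
\[
\bXi=\epsilon^{-1/2}\EE[\bm G\mid\bZ]=\epsilon^{-1}(\bZ-\EE[\bZ^0\mid\bZ]).
\]
Let an odd polynomial $q$ act on singular values. By the first expression and asymptotic freeness, $N^{-1}\Tr\bXi^\T q(\bZ)$ converges in $L^2$ to a constant. Gaussian integration by parts identifies it as
\[
c_1\iint\frac{q(a)-q(b)}{a-b}\,\tilde\mu(da)\tilde\mu(db)+c_2\int\frac{q(a)}a\,\tilde\mu(da),\qquad c_1>0,\ c_2\ge0,
\]
where $\tilde\mu$ is the symmetrized limiting singular law. This expression is at most a constant times $\sup|q|$ on the support, and the bound extends to odd $C^1$ functions. Taking $q$ bounded, nondecreasing and steep at a given point shows that $\tilde\mu$ has no atoms.

Next, $\EE[\bZ^0\mid\bZ]$ is the gradient of a convex bi-invariant function of $\bZ$. It therefore has the singular vectors of $\bZ$, and its singular values are a bounded, nonnegative, nondecreasing (random) function of those of $\bZ$. Since $\tilde\mu$ has no atoms, for each $\delta>0$ one finite-dimensional space of odd polynomials approximates all such functions within $\delta$, in empirical $L^2$ and with probability tending to one. Include the identity function in this space and project $\bXi$ onto it. The coefficients converge in probability to constants, by the first paragraph. Uniform integrability gives (A2).
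\end{proof}

\section{Computation of the mutual information}\label{app:mi}

\subsection{Integration by parts}

Fix $h\ge0$, and let $\bm T=\bm I-\sum_s\bx_s\bx_s^\T/n_s$ be the tangent projection of the product of spheres. The posterior given $(\bY,\bm a_h)$ has a positive $C^1$ density, whose logarithmic gradient is $\bm T(\bXi\bx+\sqrt h\,\bm g)$. For an affine field $F(\bx)=\bm A^\T(\bx-\bm b)$, the divergence of $\bm TF$ on this manifold is $\Tr(\bm T\bm A)-\sum_s(1-1/n_s)\langle\bx_s,F\rangle$. Hence, for bounded functions $\bm A,\bm b$ of $(\bY,\bm a_h)$,
\begin{equation}\label{stein}
\EE\langle\bm A\bm\eta,\bx-\bm b\rangle=\EE\Tr(\bm T\bm A),\qquad
\bm\eta:=\sum_s(1-1/n_s)\bx_s-\bm T(\bXi\bx+\sqrt h\,\bm g).
\end{equation}
The diagonal blocks of $\bXi$ vanish, so $\EE\langle\bx_s,\bXi\bx\rangle^2=O(N)$. Therefore
\begin{equation}\label{eta}
\EE\|\bm\eta-(\bx-\bXi\bx-\sqrt h\,\bm g)\|^2=o(N).
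\end{equation}
Also $\EE\|(\bXi-q(\bZ))\bx\|^2=\EE\|\bXi-q(\bZ)\|_{\rm F}^2$. So (A2) allows us to replace $\bXi$ by $\xi$ in the limits of Lemma~\ref{lem:model}, provided $\|\bm A\|$ is uniformly bounded. When we take $\bm A$ to be a polynomial in $\bY$, we ensure this by setting $\bm A=0$ on the event, of vanishing probability, that some $\|\bY_k\|$ exceeds a large constant.

Taking $h=0$, $\bm b=0$ and $\bm A=q(\bY)^\T$ in \eqref{stein} gives
\begin{equation}\label{adj}
\langle1-\xi,q(y)1\rangle=\tau(q)\quad\text{for every polynomial }q.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:w}}

On formal polynomials put $S=1-D$. Definition \eqref{Dop} says that $Sy_k=z_kS$, $Sy_k^*=z_k^*S$, $Sp_s=p_sS$ and $S1=1$. Since $D$ lowers the degree,
\begin{equation}\label{inter}
Sq(y)=q(z)S,\qquad q(y)1=S^{-1}q=\sum_{j\ge0}D^jq .
\end{equation}
In particular, every polynomial $f$ has the form $q(y)1$, and \eqref{adj} reads $\langle1-\xi,f\rangle=\tau(Sf)$. Applying this to $q^*(y)f$ gives
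\[
\langle q(y)(1-\xi),f\rangle=\langle q,Sf\rangle .
\]
Thus $S$ is well defined on $H$ and closable, and $S^*q=q(y)(1-\xi)$.

The graph of the closure is invariant under the $*$-algebra of operators $q(y)\oplus q(z)$. So $S^*S$ commutes with each $q(y)$, and $SS^*$ commutes with each $q(z)$. The commutant of $\mathcal M$ on $H$ consists of right multiplications. Hence $SS^*$ is right multiplication by some positive affiliated $w$, and
\begin{equation}\label{form}
\|q(y)(1-\xi)\|^2=\|S^*q\|^2=\|qw^{1/2}\|^2 .
\end{equation}
With $q=1$ we get $\tau(w)=1+\|\xi\|^2$, since $\tau(\xi)=0$. If $\xi$ is in the domain of $S$, then $w=SS^*1=S(1-\xi)$, which is \eqref{wpoly}.

By the polar decomposition and \eqref{inter}, for $h>0$,
\begin{equation}\label{dual}
\langle1,S^*S(S^*S+h)^{-1}q(y)1\rangle=\langle S1,(SS^*+h)^{-1}q\rangle=\tau(q(w+h)^{-1}).
\end{equation}
Let $\psi$ be the projection of $1$ onto $\ker S$, a subspace that reduces every $q(y)$. Letting $h\downarrow0$, first with $q=1$, gives $\tau(w^{-1})\le1$ and
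\begin{equation}\label{leb}
\langle1,q(y)1\rangle=\tau(qw^{-1})+\langle\psi,q(y)\psi\rangle .
\end{equation}
With $q=p_s$ this yields
\begin{equation}\label{psi}
\alpha_sm_s=\|p_s\psi\|^2=\langle p_s,\psi\rangle .
\end{equation}
The vectors $q(y)1$ are dense in $H$, so the vectors $q(y)\psi$ are dense in $\ker S$. Hence $\psi=0$ if and only if $\ker S=0$. \qed

\subsection{Proof of Theorem~\ref{thm:mi}}

\emph{Lower bound.} In \eqref{stein} let $\bm b$ be the posterior mean and $\bm A=\bm I_sq(\bY)$. We have
\[
\|\bx_s-\bm b_s\|^2\ge2\langle\bm A\bm\eta,\bx-\bm b\rangle-\|\bm A\bm\eta\|^2 .
\]
By \eqref{eta}, \eqref{form} and the independence of $\bm g$,
\[
\liminf N^{-1}\EE\|\bx_s-\bm b_s\|^2\ge2\tau(p_sq)-\|p_sqw^{1/2}\|^2-h\|p_sq\|^2 .
\]
By Kaplansky's density theorem we may let $q\to(w+h)^{-1}$ strongly. Since $w^{1/2}\in H$, the right side tends to $\tau(p_s(w+h)^{-1})$.

\emph{Upper bound.} Let $\hat\bx=\sqrt h\,q(\bY)\bm a_h$ and $f=q(y)1$, so that $q=Sf$. Lemma~\ref{lem:model} gives
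\[
N^{-1}\EE\|\bx-\hat\bx\|^2\to\|1-hf\|^2+h\|Sf\|^2 .
\]
Here $f$ ranges over all polynomials, which form a core for $S$. So the infimum is the value at $f=(S^*S+h)^{-1}1$, namely $\langle1,S^*S(S^*S+h)^{-1}1\rangle$. By \eqref{dual} this equals $\tau((w+h)^{-1})$, the sum over $s$ of the lower bounds. This proves \eqref{vec} and the assertion about polynomial estimators.

\emph{Mutual information.} The I-MMSE relation \cite{gsv} states that the derivative of $I(\bx;\bY,\bm a_h)$ in $h$ is half the minimal squared error on $\bx$. By bounded convergence,
\begin{equation}\label{immse}
N^{-1}[I(\bx;\bY,\bm a_h)-I(\bx;\bY)]\to\tfrac12\tau(\ln(w+h))-\tfrac12\tau(\ln w).
\end{equation}
Both terms are finite because $\tau(w)$ and $\tau(w^{-1})$ are. The same argument with no views, where $w=1$, gives $N^{-1}I(\bx;\bm a_h)\to\frac12\ln(1+h)$.

For an upper bound we use the logarithmic entropy-energy inequality \cite[Sec.~6.8]{bgl}. On a compact manifold of dimension $N'$ with Ricci curvature at least $c>0$, every density $\phi$ with respect to normalized volume satisfies
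\[
\int\phi\ln\phi\le\frac{N'}2\ln\Big(1+\frac1{cN'}\int\phi\,|\nabla\ln\phi|^2\Big).
\]
For our product of spheres, $N'=N-r$ and $c=\min_s(1-2/n_s)$. Apply this to the posterior, and use Jensen's inequality and $\EE\|\bXi\bx+\sqrt h\,\bm g\|^2=N(\|\xi\|^2+h+o(1))$. We obtain
\[
\tfrac12\ln(1+h)-o(1)\le N^{-1}I(\bx;\bY,\bm a_h)\le\tfrac12\ln(1+h+\|\xi\|^2)+o(1).
\]
Since $0\le\tau(\ln(w+h))-\ln h\le\tau(w)/h$, letting $h\to\infty$ in \eqref{immse} proves \eqref{mi}. \qed

\section{Computation of the mean-square error}\label{app:mse}

\subsection{Proof of Theorem~\ref{thm:mse}}

(i) If $\bPi$ has rank $o(N)$, the estimator $h^{-1/2}\bPi\bm a_h$ of $\bx_s$ has squared error $n_s-\EE\|\bPi\bx_s\|^2+o(N)$. Comparing with \eqref{vec} and letting $h\downarrow0$ gives
\begin{equation}\label{capt}
\limsup\EE\|\bPi\bx_s\|^2/n_s\le m_s .
\end{equation}
Conversely, $S\psi=0$, so for each $\epsilon>0$ there is a polynomial $q$ with $\|q(y)1-\psi\|\le\epsilon$ and $\tau(q^*q)\le\epsilon^4$. Let $\bPi$ project onto the left singular vectors of $\bm I_sq(\bY)$ with singular value above $\epsilon$. Its rank is at most $(\epsilon^2+o_{\mathbb P}(1))N$, and $\bm I_sq(\bY)\bx$ is within $\epsilon\sqrt N$ of its range. By Lemma~\ref{lem:model} and \eqref{psi},
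\[
N^{-1/2}\|\bx_s-\bPi\bx_s\|\le\|p_s(1-\psi)\|+2\epsilon+o_{\mathbb P}(1)=\sqrt{\alpha_s(1-m_s)}+2\epsilon+o_{\mathbb P}(1).
\]
Let $\epsilon\to0$ slowly, and use the zero projection when the rank exceeds $2\epsilon^2N$. This gives $\bPi^0$ of rank $o(N)$ with $\|\bPi^0\bx_s\|^2/n_s\ge m_s-o_{\mathbb P}(1)$. For any $\bPi$ of rank $o(N)$, the projection onto the sum of the ranges of $\bPi$ and $\bPi^0$ obeys both this lower bound and \eqref{capt}. The fraction it captures therefore tends to $m_s$ in probability, which proves (i).

(ii) The matrix $M=\EE[\bx_s\bx_t^\T\mid\bY]/\sqrt{n_sn_t}$ has nuclear norm at most one, and $\MMSE_{st}=\frac12(1-\EE\|M\|_{\rm F}^2)$. Let $\bPi_s,\bPi_t$ project onto its top $\lceil\sqrt N\rceil$ left and right singular vectors. Then $\|M\|_{\rm F}^2\le\|\bPi_sM\bPi_t\|_{\rm F}^2+N^{-1/2}$. By Jensen's inequality and (i),
\[
\EE\|\bPi_sM\bPi_t\|_{\rm F}^2\le\EE\big[\|\bPi_s\bx_s\|^2\|\bPi_t\bx_t\|^2\big]/(n_sn_t)\le m_sm_t+o(1).
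\]

(iii) Let $\gamma$ be the squared strength of the white view, and let $e(\gamma,h)$ be the minimal MSE on $\bx_s\bx_t^\T$ given $(\bY,\bm a_h)$. The normalized squared errors of the polynomial estimators of Theorem~\ref{thm:mi} converge in probability. So their squared cosines with $\bx_s$ and $\bx_t$ can be made asymptotically at least $m_s-\epsilon$ and $m_t-\epsilon$. Rescaling their product gives $\limsup e(\gamma,h)\le\frac12(1-m_sm_t)$ for $h>0$.

By the I-MMSE relation, $\partial_\gamma I(\bx;\bY,\bm a_h)=n_sn_t\,e(\gamma,h)/N$, and $0\le I(\bx;\bY,\bm a_h)-I(\bx;\bY)\le Nh/2$. Since $e$ decreases in $\gamma$, integrating over $[\gamma',\gamma]$ gives
\[
e(\gamma,0)\le e(\gamma',h)+O(h)/(\gamma-\gamma').
\]
Let $N\to\infty$, then $h\downarrow0$, then $\gamma'\uparrow\gamma$. With (ii), this proves the claim wherever $m_sm_t$ is continuous in $\gamma$. It is monotone in $\gamma$ by \eqref{vec}, so there are at most countably many exceptions. \qed

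\subsection{Proof of Theorem~\ref{thm:spec}}

By Lemma~\ref{lem:model}, condition \eqref{prep} is equivalent to
\begin{equation}\label{prep2}
W(y)1=1-\xi=S^*1 .
\end{equation}
For polynomial $\xi$, the polynomial $q=S(1-\xi)$ satisfies $q(y)1=1-\xi$. It equals $w$ in $H$, so $q-q^*$ vanishes in $H$. By \eqref{inter}, so does $(q-q^*)(y)1$. Hence $(q+q^*)/2$ is a preprocessing.

Now let $W$ be any preprocessing. Since $S$ is closed, \eqref{inter} and \eqref{prep2} give $W(z)=SS^*1=w$. So $w$ and $S$ are bounded, and $SW(y)=wS$. As $w$ is invertible, $\ker W(y)\subset\ker S$. Projecting \eqref{prep2} onto $\ker S$ gives $W(y)\psi=0$. Therefore the projection of $1$ onto $\ker W(y)$ is $\psi$.

The operator $W(y)$ is a compact perturbation of the invertible operator $w$. So $d:=\dim\ker W(y)$ is finite, and for some $\delta>0$ neither operator has non-zero spectrum in $[-3\delta,3\delta]$. By the previous paragraph, $d\ge1$ if and only if $\ker S\ne0$. Approximate $W$ in norm by self-adjoint polynomials. The last part of Lemma~\ref{lem:model} and Weyl's inequality then give (i).

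With probability tending to one, $\bPi=f(W(\bY))$ for a fixed continuous $f$ that equals one near zero and vanishes outside $[-\delta,\delta]$. Since $f(W(y))1=\psi$, polynomial approximation and \eqref{psi} give (ii). If $d=1$, then $\hat\bx=\pm\bPi\bx+o_{\mathbb P}(\sqrt N)$. The MSE of $\hat\bx_s\hat\bx_t^\T$ thus tends to $\frac12(1-m_sm_t)$, which is optimal by Theorem~\ref{thm:mse}(ii). \qed

\section{Proofs for independent views}\label{app:ind}

\subsection{One view}

Fix a regular view $k$ with ends $s,t$. The spectral measures in this subsection also appear in \cite{clm}. Let $\mathcal G(d\sigma)$ and $\Gamma(d\sigma)$ be the $2\times2$ spectral measures of $z_k+z_k^*$ and $y_k+y_k^*$ in the vectors $p_s,p_t$. By the resolvent identity, their Cauchy transforms are
\[
\mathcal G=\operatorname{diag}(G_s,G_t),\qquad \Gamma=L^{-1}\mathcal G,\qquad L=\begin{pmatrix}1&-\theta_kG_s\\-\theta_kG_t&1\end{pmatrix}.
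\]
One has $\operatorname{Im}\Gamma=L^{-1}(\operatorname{Im}\mathcal G)(L^*)^{-1}$. On the real line $\operatorname{Im}G_s=\operatorname{Im}G_t$, and \eqref{Wk} is $L^*L$. Thus $\Gamma(d\sigma)$ consists of three parts.
\begin{itemize}
\item On $\pm\operatorname{supp}\mu_k$ it equals $W_k^{-1}\mathcal G(d\sigma)$.
\item If there is a pole at zero, the same formula holds for the atom there, by the choice of $W_k(0)$.
\item At each outlier it has a non-zero atom with range $\ker L=\ker W_k$. This kernel is spanned by a vector with two non-zero entries.
\end{itemize}
Hence $\Gamma(d\sigma)W_k(\sigma)=\mathcal G(d\sigma)$. This says that $\langle W_k(y)1,q(y)1\rangle=\tau(q)$ for all polynomials $q$ in view $k$. By \eqref{adj} for this view alone, $W_k(y)1=1-\theta_k(\xi_k+\xi_k^*)$.

Consequently $w_k$ is the operator of Lemma~\ref{lem:w} for view $k$ alone, and it is invertible by regularity. Summing over $k$ shows that $W=1+\sum_k(W_k-1)$ satisfies \eqref{prep2}. So $W$ is a preprocessing, and $w=1+\sum_k(w_k-1)$.

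The function $B$ in \eqref{Wk} is non-zero on a set of positive $\mu_k$-measure. Otherwise the bounded analytic function $G_sG_t$ would be real on the real line, hence constant, whereas it behaves like $\alpha_s\alpha_t/\zeta^2$ at infinity.

\begin{lemma}\label{lem:rho}
The map $\rho_k$ involves only the coordinates $s,t$. On $\mathbb{R}_+^r$ it is nonnegative, nondecreasing and bounded, and
\begin{equation}\label{conc}
\rho_k(0)+\rho_k'(\omega)\omega\le\rho_k(\omega)\le\rho_k(0)+\rho_k'(0)\omega .
\end{equation}
If the view has an outlier, $\rho_k(0)>0$ at both ends. Otherwise $\rho_k(0)=0$, and both inequalities are strict at both ends unless $\omega_s=\omega_t=0$.
\end{lemma}

\begin{proof}
The statements about $\rho_k(0)$ follow from the description of $\Gamma$, since $\Gamma_{ii}$ has total mass $\alpha_i$. Minimizing a quadratic form under one linear constraint gives
\begin{equation}\label{var}
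\alpha_s(1+\rho_{k,s}(\omega))=\min_{f\perp p_s}\big\{\langle p_s+f,w_k(p_s+f)\rangle+\langle f,\omega f\rangle\big\}.
\end{equation}
This proves monotonicity, boundedness and concavity, hence \eqref{conc}. The minimizer $f_\omega$ is unique, and $\alpha_s(\rho_k'(\omega)b)_s=\langle f_\omega,bf_\omega\rangle$. So equality in coordinate $s$ on either side of \eqref{conc} forces $f_\omega=f_0$. The two stationarity conditions then give $\omega f_0=0$.

Without outliers, $f_0=w_k^{-1}p_s-p_s$. We have $p_tf_0\ne0$ because $B\ne0$. If $p_sf_0=0$, then \eqref{leb} for this view gives $\|y_k^*1\|^2=\tau(z_kz_k^*)$. This is impossible, since $y_k^*1=z_k^*+\theta_k\alpha_sp_t$ is an orthogonal sum. So $\omega f_0=0$ forces $\omega_s=\omega_t=0$. The end $t$ is symmetric.
\end{proof}

\subsection{The fixed point and the spectral gap}

We use the alternating expansion of the resolvent of a free sum, as in \cite{lehner}. Call a solution of \eqref{fp} \emph{stable} if each $w_k+\omega_k$ is positive and invertible, and $\mathcal L=(\mathbf 1_{l\ne k}\rho_l'(\omega_l))_{k,l}$ has spectral radius below one. For such a solution put $R_k=(w_k+\omega_k)^{-1}$. Then
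\[
g:=\sE R_k=\Big(1+h+\sum_l\rho_l(\omega_l)\Big)^{-1}
\]
does not depend on $k$. The elements $a_k=R_kg^{-1}-1$ satisfy $\sE a_k=0$ and $\sE[a_k^*ba_k]=\rho_k'(\omega_k)b$ for $b\in\cB$.

By freeness, the words $a_{k_1}\cdots a_{k_j}$ with consecutive indices distinct are orthogonal. The squared norms of those of length $j$ sum to $O(\|\mathcal L^{j-1}\|)$. So the sum $U$ of all these words, including the empty word $1$, converges in $H$. From \eqref{fp},
\[
w+h=\sum_kR_k^{-1}-(K-1)g^{-1}=g^{-1}\Big(1-\sum_ka_k(1+a_k)^{-1}\Big).
\]
Now $a_k(1+a_k)^{-1}U$ is the sum of the words that begin with $a_k$. Therefore
\begin{equation}\label{res}
(w+h)Ug=1,\qquad \sE[Ug]=g .
\end{equation}

\emph{Every non-zero nonnegative solution with $h\ge0$ is stable.} By Lemma~\ref{lem:rho}, some $\rho_k(\omega_k)$ is positive at both ends. Any other view $l$ sharing an end with $k$ has $\omega_l>0$ there, so $\rho_l(\omega_l)$ is positive at both of its ends. By connectedness this holds for all views. As $K\ge2$, each $\omega_k$ is then positive at one end at least. The lemma gives
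\[
\rho_k'(\omega_k)\sum_{l\ne k}\rho_l(\omega_l)\le\rho_k'(\omega_k)\omega_k<\rho_k(\omega_k)
\]
at both ends of each view. So the nonnegative map $(v_k)\mapsto(\rho_k'(\omega_k)\sum_{l\ne k}v_l)$, acting on vectors supported on the ends, strictly decreases a positive vector. Its spectral radius is below one, and it equals that of $\mathcal L$.

\emph{Existence.} The right side of \eqref{fp} is monotone, continuous and bounded, so a largest nonnegative solution exists for each $h\ge0$. Let $h=0$. If a view has an outlier, zero is not a solution. If $\varrho>1$, a small multiple of a nonnegative Perron vector is a subsolution, and iterating gives a non-zero solution. Conversely, suppose that there are no outliers and that a non-zero solution exists. Lemma~\ref{lem:rho} gives $\rho_k(\omega_k)<\rho_k'(0)\sum_{l\ne k}\rho_l(\omega_l)$ at all ends, which implies $\varrho>1$.

\emph{If zero is the only solution at $h=0$}, then the solutions for $h>0$ tend to zero as $h\downarrow0$, by compactness. By \eqref{res}, $\sE[(w+h)^{-1}]\to1$, so all $m_s$ vanish. Theorem~\ref{thm:mse} gives the claims of Theorem~\ref{thm:ind} in this case.

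\emph{Otherwise}, the largest solution is stable. The implicit function theorem continues it to stable solutions for $|h|\le\delta$, with $\|Ug\|$ bounded. By \eqref{res}, the spectral law $\mu_w$ of $w$ satisfies $\sup_{|h|\le\delta}\int(\lambda+h)^{-2}\mu_w(d\lambda)<\infty$. Integrating in $h$ shows that $\mu_w((-\delta,\delta))=0$. Thus $w$ has a bounded inverse, and $\sE w^{-1}=g$ gives the stated formula, with all $m_s>0$. It remains to prove that $d=1$.

\subsection{The outlier is simple}

Take $h=0$. Let $H_k\subset H$ be the closure of the polynomials in view $k$ and $\cB$, and let $\sE_k$ be the projection onto it. We have $w^{-1}=U_kR_k$, where $U_k$ is the sum of the words that do not end in $a_k$. Split $R_kv$ into $\sE[R_kv]$ and a centered part. Freeness gives
\begin{equation}\label{cond}
\sE_k[w^{-1}v]=R_kv,\qquad \sE_l[w^{-1}v]=R_lg^{-1}\sE[R_kv]\quad(l\ne k),
\end{equation}
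first for bounded $v\in H_k$, and then for all $v\in H_k$ by continuity.

Let $W(y)f=0$. Put $f_k=\sE_kf$, $v_k=(w_k-W_k(y))f_k$ and $b_k=\sE[R_kv_k]$. Since $y_k=z_k$ on the reducing subspace $H_k^\perp$, we have $f=w^{-1}\sum_kv_k$. Then \eqref{cond} gives
\[
b:=\sE f=\sum_kb_k,\qquad (W_k(y)+\omega_k)f_k=c_k:=g^{-1}(b-b_k).
\]
The operator $W_k(y)+\omega_k$ is positive and invertible, because $\omega_k$ is positive at one end and null vectors of $W_k(\sigma)$ have no zero entry. Let $Q_k$ be the compression of its inverse to $\cB$. Then $b=Q_kc_k$, so $b$ determines all $f_k$, and hence $f$. Summing the $c_k$ gives
\[
Fb=0,\qquad F:=\sum_kQ_k^{-1}-(K-1)g^{-1}.
\]
In the orthonormal basis $(p_i/\sqrt{\alpha_i})_i$, the only off-diagonal entry of the symmetric matrix $Q_k$ is
\[
(\alpha_s\alpha_t)^{-1/2}\int\big[(W_k(\sigma)+\omega_k)^{-1}\big]_{st}\,\Gamma_{st}(d\sigma).
\]
Both the integrand and $\Gamma_{st}$ have the sign of $B(\sigma)$. At an outlier this holds because the atom is a positive multiple of the adjugate of $W_k(\sigma)$. So the entry is positive, and the corresponding entry of $Q_k^{-1}$ is negative.

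Thus $F$ is symmetric and irreducible, with nonpositive off-diagonal entries. It has the positive null vector $\sE\psi=\sum_sm_sp_s$. By the Perron--Frobenius theorem its kernel is a line. Hence $d=1$, and Theorem~\ref{thm:spec} completes the proof of Theorem~\ref{thm:ind}. \qed

\subsection{Proof of Corollary~\ref{cor}}

By \eqref{Wk}, $w_k$ is quadratic in $\theta_k$ with bounded coefficients. By \eqref{wpoly}, its linear coefficient is $-(\xi_k+\xi_k^*)$. By \eqref{form}, $\tau(p_sw_k)=\alpha_s+\theta_k^2\|\xi_k\|^2$. Expanding \eqref{var}, with $\{s,t\}=\{1,2\}$, gives
\[
\rho_{k,s}(\omega)=\theta_k^2\Phi\alpha_t\frac{\omega_t}{1+\omega_t}+O(\theta_k^3),
\]
uniformly in $\omega\ge0$. The largest solution of \eqref{fp} is the same for all $k$ and is bounded in $K$. With $\gamma=\theta^2\Phi$, its limit points solve $\omega_s=\gamma\alpha_t\omega_t/(1+\omega_t)$, and the corresponding limit of $m_s$ is $\omega_s/(1+\omega_s)$.

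If $\gamma^2\alpha_1\alpha_2\le1$, the only solution of the limiting equations is zero. Otherwise a small fixed positive vector is a subsolution for all large $K$, so the limit is their unique positive solution. Solving gives $m_1m_2\to\mathcal O(\gamma)$ in both cases.

By sign symmetry, $M_{\rm mis}$ is diagonal in the singular vectors $(\bm u_i,\bm v_i)$ of $\bar\bY$. Every such estimator has MSE at least
\[
\frac12\Big(1-\EE\sum_i\frac{\langle\bx_1,\bm u_i\rangle^2\langle\bx_2,\bm v_i\rangle^2}{n_1n_2}\Big)\ge\frac12\Big(1-\EE\,(\nu_1\otimes\nu_2)\{(a,b):a=b\}\Big).
\]
Here $\nu_1,\nu_2$ are the normalized spectral measures of $\bar\bY\bar\bY^\T$ at $\bx_1$ and of $\bar\bY^\T\bar\bY$ at $\bx_2$. By Lemma~\ref{lem:model}, their limiting moments are polynomials in the moments of the pooled noise. By the free central limit theorem over $\cB$ \cite{speicher}, those tend, as $K\to\infty$, to the moments of Gaussian noise with entry variance $\Delta/N$.

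For Gaussian noise, the only possible common atom of the two measures is the outlier, and the product of its masses is $\mathcal O(\theta^2/\Delta)$ \cite{bgn}. The diagonal is closed, so the portmanteau theorem gives the bound.

Finally, \eqref{adj} gives $\langle\xi_1,z_1\rangle=\alpha_1\alpha_2$, and Cauchy--Schwarz yields $\Phi\Delta\ge1$. This is the free Cram\'er--Rao argument of \cite{voic}. Equality forces $\xi_1=z_1/\Delta$. The identity $\langle\xi,f\rangle=\tau(Df)$ then determines all moments recursively, so they are those of Gaussian noise. \qed

\end{document}
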